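# The Critical Temperature of Active Flow Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Flow Expansion (ActFlow) samples from a flow model tilted by $\exp(\sigma/\beta)$, where $\sigma$ is a kernel uncertainty, and retrains the model on the samples that a verifier accepts. Its guarantee replaces both steps by abstractions, and the temperature $\beta$ does not appear in it. We ask which temperatures work, and answer for the loop itself, with exact sampling and exact flow matching. Suppose the valid set extends $H$ steps from the initial data. At a critical temperature, the number of verifier calls needed to cover it jumps from nearly linear in its volume to stretched exponential in $H$. On a cube of dimension at least two, the critical value of $1/\beta$ is $\log H$. With a noisy verifier and one-hot features, the worst case over connected valid sets is an explicit constant times $(\log H)^{5/4}$. The larger exponent arises because rejected queries consume uncertainty without moving the model. We also find the exponents for RBF and Matérn kernels on an interval. For one-hot features, rewarding $\log\sigma$ removes the transition.

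| Setting | Kernel | Critical $1/\beta$ |
|---|---|---|
| Worst connected valid set | one-hot | $b_\star\asymp(\log H)^{5/4}$, with the constant in (3) |
| Interval | RBF | $(\log H)^{5/4+o(1)}$ |
| Interval | Matérn-$\nu$ | $(\log H)^{1+\nu/(4\nu+2)+o(1)}$ |
| Cube, $d\ge2$ | one-hot or RBF | $\log H$ |
| Interval, $\sigma$ fitted to accepted queries only | one-hot or RBF | $\log H$ |
| Any connected valid set, reward $\log\sigma$ | one-hot | a constant suffices |

*Table 1. Inverse temperature required for polynomial-cost expansion with a noisy verifier.*

## 1 Introduction

De Santi et al. [1] propose to enlarge the *generable set* $\{p\ge\tau\}$ of a model $p$ until it covers the valid design space $\Omega^\star$. Their algorithm, ActFlow, draws each query from

$$\operatorname*{arg\,max}_q\ \mathbb E_q[\sigma]-\beta\,\mathrm{KL}(q\,\|\,p),\qquad\text{that is,}\qquad q\propto p\,e^{\sigma/\beta}.\tag{1}$$

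It then retrains $p$ on a replay buffer of accepted samples. They prove coverage of the designs reachable in $H$ local steps, at a cost of $H$ times a quantity controlled by the information gain.

**The missing parameter.** That proof assumes that the sampler approximately maximizes $\sigma$ over the generable set. It also assumes that the retrained model keeps a minimum density on every certified design. Neither property is derived from (1) or from flow matching. In the actual loop, every accepted sample from a familiar region makes that region more likely to be sampled again, and the tilt must outweigh this reinforcement. This leads to our question:

> *How small must $\beta$ be for ActFlow to cover the valid design space with polynomially many verifier calls?*

**Contributions.**

- For any bounded reward and any fixed temperature, the cost of expansion is exponential in $H$ (Proposition 4.1).
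- For one-hot features, we determine the worst-case critical temperature, including its leading constant. Above that temperature, we find the exact exponent of the discovery time (Theorem 4.2).
- We determine the critical exponents for RBF and Matérn uncertainty on an interval (Theorem 4.3).
- The threshold falls to $\log H$ if the model can go around obstacles, or if rejections do not reduce uncertainty (Theorem 4.4).
- With reward $\log\sigma$, a temperature independent of $H$ suffices (Theorem 4.5).

## 2 From Reachability to Covering Time

**Valid design space.** Divide $\mathbb R^d$ into *cells* $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$. The valid set $\Omega^\star$ is a finite union of cells, including $Q_0$, and has volume $|\Omega^\star|$. It has *horizon at most $H$* if every valid cell is joined to $Q_0$ by at most $H$ steps between face-adjacent valid cells. Two examples, for integer $H$, are the *tube* $[0,H)\times[0,1)^{d-1}$ and the *cube* $[0,H)^d$. Their horizons are at most $H$ and $dH$.

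**Verifier.** As in the theory of [1], labels are random. A query in $\Omega^\star$ is accepted with probability $a$, independently of the past. Other queries are rejected. Unless stated otherwise, $0<a<1$. Put

$$\ell=\log\frac1{1-a}.$$

**Target.** No density exceeds $1/|\Omega^\star|$ everywhere on $\Omega^\star$. We fix $\epsilon>0$ and use the nearly optimal level $\tau=H^{-\epsilon}/|\Omega^\star|$. If $p_i$ is the model after $i$ queries, the *covering time* is

$$T_{\rm cov}=\min\big\{i:\ \Omega^\star\subseteq\{p_i\ge\tau\}\big\}.$$

For the tube and the cube, the *discovery time* $T_{\rm hit}$ is the number of queries until a point with first coordinate at least $H/2$ is accepted.

**Conventions.** Write $b=1/\beta$ and $L=\log H$. We let $H\to\infty$, and keep all parameters other than $b$ and $\Omega^\star$ fixed. Constants $c,C>0$ may depend on the fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

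## 3 Algorithm: ActFlow with Exact Training

**Model update.** The buffer $B$ consists of the initial data point $0$ and all accepted queries. We use flow matching with conditional paths that end in Gaussians of width $h>0$, and no negative-gradient term. The exact minimizer of the loss has terminal density [3]

$$p(x)=\frac1{|B|}\sum_{y\in B}\varphi(x-y),$$

where $\varphi$ is the density of $\mathcal N(0,h^2I)$. Before the discovery time, this density is at most $Ce^{-cH^2}$ at the far end of the tube or cube. Hence $T_{\rm cov}\ge T_{\rm hit}$ for large $H$.

**Uncertainty.** Let $X=(x_1,\dots,x_i)$ list all past queries, with Gram matrix $\mathbf K$. Following [1], fix $\lambda>0$ and set

$$\sigma^2(x)=k(x,x)-k(x,X)(\mathbf K+\lambda I)^{-1}k(X,x).\tag{2}$$

We consider three fixed kernels, each with $k(x,x)=1$.

- The *cell kernel* equals $1$ for two points in the same cell and $0$ otherwise. It is the linear kernel on one-hot features.
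- The RBF kernel may have any length scale.
- For $d=1$, the Matérn kernel may have any smoothness $\nu>0$. We regard the RBF kernel as the case $\nu=\infty$.

> **Algorithm 1.** Start with $B=\{0\}$ and no queries. Repeat:
> 1. Draw $x$ with density proportional to $p\,e^{b\sigma}$.
> 2. Query the verifier at $x$ and update $\sigma$.
> 3. If $x$ is accepted, add it to $B$ and update $p$.

The case $b=0$ is the filtered self-training baseline Rec-F of [1].

## 4 Sharp Guarantees for Generable Set Expansion

We begin with an elementary obstruction. It does not use (2), so it also applies to changing representations and to bounded ensemble estimates of uncertainty.

**Proposition 4.1 (Bounded rewards).** *Replace $\sigma$ by any history-dependent reward with values in $[0,1]$. On the tube or the cube, for every $b\ge0$, with probability at least $1-e^{-H/4}$,*

$$\log(T_{\rm hit}+1)\ge cHe^{-b}-1.$$

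This suggests a threshold at $b=\log H$. The main theorem shows that no constant multiple of $\log H$ suffices in general. Define

$$b_\star=\Big(\frac{4\sqrt2}{3\pi\lambda\ell h}\Big)^{1/2}\Big(\frac35\log H\Big)^{5/4}.\tag{3}$$

**Theorem 4.2 (Critical temperature).** *Use the cell kernel and $b=\theta b_\star$, with $\theta>0$ fixed.*

*(a) If $\theta>1$, then for every valid set of horizon at most $H$, w.h.p.*

$$T_{\rm cov}\le|\Omega^\star|\,(\log H)^{O(1)}.$$

*(b) If $\theta<1$, then on the tube, w.h.p.*

$$T_{\rm cov}\ge T_{\rm hit}=\exp\big(H^{\,1-\theta^{4/5}+o(1)}\big).$$

**Where the exponent comes from.** The following heuristic is made precise in Appendices C and D. Run the loop in continuous time, with each buffer point generating samples at unit rate before tilting. Consider a cell at distance $j$ ahead of the buffer, in which $m$ queries have already been rejected. It is queried at rate about

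$$\exp\big(b\sqrt{\lambda/m}-j^2/2h^2\big).$$

To keep all these rates below $e^u$, the total number of rejections must be about

$$\sum_{j\ge1}\frac{\lambda b^2}{(u+j^2/2h^2)^2}\approx\frac{\pi\lambda h}{2\sqrt2}\,\frac{b^2}{u^{3/2}}.$$

Each rejection has probability $e^{-\ell}$, and the resulting barrier stops the front for time $e^{-u}$. The mean delay per cell is therefore $e^{-\Gamma(b)}$, where

$$\Gamma(b)=\min_{u>0}\Big(u+\frac{Ab^2}{u^{3/2}}\Big)=\frac53\Big(\frac32Ab^2\Big)^{2/5},\qquad A=\frac{\pi\lambda\ell h}{2\sqrt2}.\tag{4}$$

While the front waits, the rest of the buffer grows exponentially. The transition occurs when the total delay $He^{-\Gamma(b)}$ passes one, and $\Gamma(\theta b_\star)=\theta^{4/5}\log H$.

The same mechanism operates for continuous kernels. Smoother kernels require lower temperatures.

**Theorem 4.3 (RBF and Matérn kernels).** *Let $d=1$, $\Omega^\star=[0,H)$ and $1\le b\le L^2$. Set*

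$$\kappa_\nu=1+\frac{\nu}{4\nu+2},\qquad\kappa_\infty=\frac54.$$

*(a) If $b\ge CL^{\kappa_\nu}$ for a sufficiently large constant $C$, then w.h.p. $T_{\rm cov}\le HL^{O(1)}$.*

*(b) If $b\le L^{\kappa_\nu-\eta}$ for a fixed $\eta>0$, then w.h.p. $T_{\rm cov}\ge\exp(H^{1-o(1)})$.*

The barriers need both a narrow valid set and rejections that reduce uncertainty. In the next theorem one of these is absent, and Proposition 4.1 gives the correct threshold.

**Theorem 4.4 (Expansion without barriers).** *Use the cell or RBF kernel on the cube, with $b=\theta\log H$. Assume one of the following:*

1. *$d\ge2$;*
2. *$d=1$ and $a=1$;*
3. *$d=1$ and (2) is computed from accepted queries only.*

*If $\theta>1$, then w.h.p. $T_{\rm cov}\le H^{d+\epsilon}$. If $\theta<1$, then w.h.p. $T_{\rm cov}\ge\exp(cH^{1-\theta})$.*

The algorithm in [1] fits uncertainty to all queries, whereas its peptide experiments use accepted queries only. On an interval with $b=2\log H$, the first choice costs $\exp(H^{1-o(1)})$ calls with the RBF kernel, and the second costs at most $H^{1+\epsilon}$.

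Finally, an unbounded reward can avoid Proposition 4.1.

**Theorem 4.5 (Logarithmic reward).** *Use the cell kernel and replace $\sigma$ by $\log\sigma$ in (1), so that $q\propto p\,\sigma^{1/\beta}$. Fix $0<\beta<\epsilon/2$. For every valid set of horizon at most $H$, w.h.p.*

$$T_{\rm cov}\le|\Omega^\star|\,H^{2\beta}L^{O(1)}.$$

## 5 Related Work

**Generable set expansion.** The algorithm and objective are those of De Santi et al. [1], whose analysis builds on safe exploration [4]. Verifier-constrained flow expansion [2] analyzes a different update through mirror descent. We know of no published result that determines the temperature required by (1). Our setting is narrower than that of [1], but it needs neither the sampling oracle nor the energy-based assumption, and it yields matching lower bounds.

**Urns and random growth.** Without the tilt and the verifier, Algorithm 1 is a measure-valued Pólya urn [7, 8]. Its slow spread reflects the logarithmic height of random recursive trees [9], and Proposition 4.1 adapts the standard first-moment argument. The continuous-time embedding is due to Athreya and Karlin [6]. Slowdown by rare obstacles is classical in one-dimensional random media [10]. Here the environment is homogeneous, and the algorithm's own rejections create the obstacles.

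**Exploration bonuses.** Ecoffet et al. [11] describe how an agent can exhaust its intrinsic reward and lose contact with a frontier, which they call detachment. Our barriers are a related effect. Reweighting by a negative power of the visitation density is the idea of Skew-Fit [12], and Theorem 4.5 gives a covering bound for a rule of that kind.

**Thresholds in self-training.** Recent work studies exploration thresholds against collapse in self-consistency training [13] and the forgetting tolerance of self-play curricula [14]. These results concern different update rules.

## 6 Conclusion

In the settings studied here, ActFlow has a critical temperature that separates nearly linear from stretched-exponential cost. Its value depends on the geometry of the valid set, the smoothness of the kernel and the treatment of rejections.

The results assume exact training, fixed dimension and, except in Proposition 4.1, a fixed representation. They are asymptotic and do not assess the temperatures used in the experiments of [1]. We have not determined the behavior at $\theta=1$, or the precise order of the threshold in Theorem 4.3 beyond its exponent.

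## Appendix A. A Warm-Up: Bounded Rewards

*Proof of Proposition 4.1.* A Gaussian centered in a cell gives that cell mass at least a constant $c_0>0$. Hence $p(\Omega^\star)\ge c_0$ at all times.

Given the history and given acceptance, a query has density at most $e^bp/c_0$. Rejections do not change $p$. The same bound therefore holds for the density of the next buffer point.

Let $S_n$ be the sum of $e^{y_1}$ over the first $n$ buffer points $y$, and put $\omega=e^{b+h^2/2}/c_0$. Then

$$S_1=1,\qquad\mathbb ES_{n+1}\le(1+\omega/n)\,\mathbb ES_n,\qquad\text{so}\qquad\mathbb ES_n\le(en)^\omega.$$

Markov's inequality gives $\Pr(T_{\rm hit}<n)\le(en)^\omega e^{-H/2}$. Take $n=\lfloor e^{H/(4\omega)-1}\rfloor$. If this integer is zero, the claim is trivial. ∎

## Appendix B. Uncertainty and Continuous Time

In Appendices B–D we assume $1\le b\le L^2$ and horizon at most $dH$. In particular, $|\Omega^\star|\le H^{O(1)}$.

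### B.1 Two bounds on uncertainty

Formula (2) has the standard variational form

$$\sigma^2(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_k^2+\lambda^{-1}\sum_if(x_i)^2}\ \ge\ \frac1{1+\lambda^{-1}\sum_ik(x,x_i)^2}.\tag{5}$$

The supremum is over the reproducing kernel Hilbert space, and the inequality takes $f=k(x,\cdot)$. Thus $\sigma\le1$, and adding data can only decrease $\sigma$. For the cell kernel, a cell with $m$ queries has uncertainty

$$\psi(m)=\sqrt{\lambda/(\lambda+m)}.$$

**Lemma B.1.** *In any one cell, at most $\mathfrak n(v)$ queries are made at uncertainty at least $v$. Here $\mathfrak n(v)=0$ for $v>1$, and for $0<v\le1$,*

$$\mathfrak n(v)=\begin{cases}\lambda v^{-2}+1&\text{for the cell kernel},\\ Cv^{-2-1/\nu}\log^C(2/v)&\text{for the RBF and Matérn kernels}.\end{cases}$$

*Proof.* The first case follows from the formula for $\psi$.

For the others, suppose there are $m$ such queries, with Gram matrix $\mathbf K_m$. Deleting all other queries only increases their uncertainties. The chain rule for determinants then gives

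$$m\log(1+v^2/\lambda)\le\log\det(I+\mathbf K_m/\lambda).\tag{6}$$

For the RBF kernel on a unit cube, the right side is at most $C\log^{d+1}(2m)$ [5, Theorem 5].

The Matérn space is the Sobolev space of order $\nu+1/2$ on $\mathbb R$, with an equivalent norm [15, Chapter 10]. Multiply its functions by a smooth cutoff equal to one on the cell, and extend them with period $2$. This map is bounded into the periodic Sobolev space of the same order. By the inclusion theorem for reproducing kernels [16], $k$ is dominated on the cell, in the positive semidefinite order, by

$$C\sum_{j\in\mathbb Z}(1+|j|)^{-2\nu-1}e^{\pi\mathrm ij(x-y)}.$$

Split this sum at $|j|=D$. Bound the low frequencies by their rank and the high frequencies by their trace. The right side of (6) is then at most

$$(2D+1)\log(1+Cm)+CmD^{-2\nu}.$$

Take $D=\lceil m^{1/(2\nu+1)}\rceil$. In both cases, solving (6) for $m$ proves the lemma. ∎

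### B.2 The continuous-time loop

Let queries arrive with intensity

$$\rho_t(x)\,e^{b\sigma_t(x)}\,dx\,dt,\qquad\rho_t(x)=\sum_{y\in B_t}\varphi(x-y).$$

The sequence of queries has the law of Algorithm 1. The total rate is at most $e^b|B_t|$, so there is no explosion. Let $N_t(z)$ be the number of buffer points in $Q_z$. A set is *occupied* if it contains a buffer point.

Let $Y$ be a counting process with integrated intensity $\Lambda$. Both $2^{Y}e^{-\Lambda}$ and $2^{-Y}e^{\Lambda/2}$ are nonnegative local martingales. By the maximal inequality, with probability at least $1-2e^{-L^2/2}$,

$$Y_t\le2\Lambda_t+L^2\quad\text{and}\quad\Lambda_t\le2Y_t+L^2\qquad\text{for all }t.\tag{7}$$

We may therefore use (7) for polynomially many processes at once.

**Lemma B.2 (Time and queries).** *There is $K=L^{O(1)}$ such that the following hold w.h.p.*

*(i) For every valid cell and every $t$,*

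$$N_t(z)\le K+6\int_0^t\!\int_{Q_z}\rho_s(x)\,dx\,ds.\tag{8}$$

*Consequently, $\max_zN_t(z)\le Ke^{Ct}$.*

*(ii) By time $1$, every cell has received at most $L^{O(1)}$ queries, and there have been at most $|\Omega^\star|L^{O(1)}$ queries in all.*

*(iii) For all $t$, the total number $Y_t$ of queries satisfies*

$$ct-L\le\log(Y_t+1)\le Ct+CL^2.$$

*Part (i) also holds when $\sigma$ is fitted to accepted queries only.*

*Proof.* (i) A cell receives at most $\mathfrak n(1/b)$ queries with $b\sigma\ge1$. Its other queries have intensity at most $e\int_{Q_z}\rho_t$. Apply (7) to the latter, and set $K=\mathfrak n(1/b)+L^2+1$. This proves (8). It also bounds the number of queries in every cell within distance $L^2$ of $\Omega^\star$ by the right side of (8).

Since $\int_{Q_z}\rho_t\le C\max_wN_t(w)$, Grönwall's inequality bounds all these counts by $Ke^{Ct}$. For the accepted-only variant, apply the same argument to accepted queries.

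(ii) It remains to exclude queries farther than $L^2$ from $\Omega^\star$. Stop the process when (8) first fails. The expected number of such queries by time $1$ is at most

$$Ce^b|\Omega^\star|Ke^{-cL^4}=o(1).$$

(iii) The total rate is at most $e^b|\Omega^\star|Ke^{Ct}$, so (7) gives the upper bound. Accepted queries arrive at rate at least $ac_0|B_t|$. Hence $|B_t|$ dominates a Yule process $Z_t$ of rate $c=ac_0$. Almost surely $\inf_te^{-ct}Z_t>0$, and the law of this infimum does not depend on $H$. This gives the lower bound. ∎

**Lemma B.3 (First acceptances).** *Fix a family of at most $H^{O(1)}$ disjoint subsets of $\Omega^\star$, each a union of cells. For a member $U$, let $M_U$ count the rejections in $U$ before its first acceptance. These variables are independent, with $\Pr(M_U\ge m)=e^{-\ell m}$ for integers $m\ge0$.*

*W.h.p., every $M_U$ is at most $CL$, and the integrated query intensity in every $U$ up to its first acceptance is at most $2L^2$.*

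*Proof.* Draw an independent sequence of labels for each $U$ in advance. This gives the stated law, and a union bound gives $M_U\le CL$. Apply the second inequality of (7) when $Y=M_U+1$. ∎

## Appendix C. Rejections Slow the Front

In this appendix $\Omega^\star$ is the tube. Let $R_t$ be the largest first coordinate in $B_t$, and let $t_{\rm hit}$ be the first time that $R_t\ge H/2$. Define

$$\mathcal M(u)=\sum_{j\ge0}\mathfrak n\Big(\frac{u+(j-1)_+^2/2h^2}{b}\Big).$$

**Proposition C.1.** *Suppose $u>0$ and $u+\ell\mathcal M(u)\le(1-\eta)L$ for a fixed $\eta>0$. Then w.h.p.*

$$t_{\rm hit}\ge He^{-u-\ell\mathcal M(u)}L^{-O(1)}.$$

*Proof.* A large buffer just behind the front could push it through a barrier. We first find many times at which this cannot happen.

**Step 1: an envelope for the buffer.** Index the cells of the tube by $z=0,\dots,H-1$, and put $S_t=\sum_ze^zN_t(z)$. Multiply (8) by $e^z$ and sum over $z\le R_t$. The Gaussian exponential moment gives a constant $C_1\ge1$ such that

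$$S_t\le2Ke^{R_t}+C_1\int_0^tS_s\,ds.$$

Define

$$\bar R_t=\max_{s\le t}\big(R_s+2C_1(t-s)\big).$$

As long as (8) holds, Grönwall's inequality yields

$$S_t\le2Ke^{R_t}+2KC_1\int_0^te^{C_1(t-s)+R_s}\,ds\le4Ke^{\bar R_t}.\tag{9}$$

The envelope $\bar R$ moves at speed $2C_1$. It jumps only when $R$ jumps past it, and immediately afterward $\bar R=R$.

**Step 2: the envelope jumps many times.** By (9) and the exponential moment bound, queries with first coordinate beyond $\bar R_t+y$ have rate at most $CKe^{b-y}$. Take $y=2L^2$. W.h.p., every jump of $\bar R$ before time $H$ then has size at most $2L^2$.

If $t_{\rm hit}>H/(8C_1)$, the proposition holds. Otherwise the jumps of $\bar R$ up to $t_{\rm hit}$ total at least $H/4$. Their number is therefore at least

$$J=\lfloor H/(8L^2)\rfloor.$$

A *stage* begins at time $0$ or at a jump of $\bar R$, and ends at the next increase of $R$. Stages are disjoint, and in the present case the first $J$ of them end by time $t_{\rm hit}$.

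**Step 3: a stage can meet a barrier.** Consider a stage with front $R$. During its first unit of time, $\bar R_t\le R+2C_1$. For a point $x$ of the tube with $x_1=R+y$ and $y>0$, inequality (9) gives

$$\rho_t(x)\le Ce^{-y^2/2h^2}\sum_{x'\in B_t}e^{-(R-x'_1)^2/2h^2}\le Ce^{-y^2/2h^2}e^{-R}S_t\le CKe^{-y^2/2h^2}.$$

Call a query at such a point *fast* if $b\sigma_t(x)-y^2/2h^2\ge u$, and *slow* otherwise. The stage ends only when a fast or slow query is accepted.

The $j$-th cell after the one containing the front is at distance at least $(j-1)_+$ from it. By Lemma B.1, the stage contains at most $\mathcal M(u)$ fast queries. During the first unit of time, and while (8) holds, slow queries have total rate at most

$$CK\int_0^\infty\min\{e^u,e^{b-y^2/2h^2}\}\,dy\le C_2K\sqrt b\,e^u,$$

where $C_2\ge1$. Set $t_0=(2C_2K\sqrt b\,e^u)^{-1}$, which is less than $1$.

Whether a query is fast is known before its label is drawn. We may therefore draw the labels for the fast queries of this stage in advance. With probability at least $e^{-\ell\mathcal M(u)}$, the first $\lfloor\mathcal M(u)\rfloor$ of them are rejections.

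Conditioning on these labels leaves the intensity formula unchanged. So, with conditional probability at least $1/2$, no slow query occurs before time $t_0$ has elapsed or (8) has failed.

**Step 4: summing the delays.** Call a stage *successful* if it lasts at least $t_0$, or if (8) has failed by its end. Count stages that never begin as successful. Given the past, each stage is successful with probability at least $q=\frac12e^{-\ell\mathcal M(u)}$.

The number of successes among the first $J$ stages thus dominates a binomial variable with parameters $J$ and $q$. The hypothesis gives $Jq\to\infty$, so w.h.p. there are at least $Jq/2$ successes. Since (8) holds w.h.p., we conclude that

$$t_{\rm hit}\ge\min\{H/(8C_1),\ Jqt_0/2\}.\qquad∎$$

*Proof of the lower bound in Theorem 4.2(b).* We have

$$\int_0^\infty\frac{dy}{(u+y^2/2h^2)^2}=\frac{\pi h}{2\sqrt2}\,u^{-3/2}.\tag{10}$$

Only $O(\sqrt b)$ terms of $\mathcal M(u)$ are nonzero. For the cell kernel it follows that

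$$\ell\mathcal M(u)\le Ab^2u^{-3/2}+O(b^2u^{-2}+\sqrt b).$$

Take the minimizer in (4), namely $u=\frac35\theta^{4/5}L$. The error term is $o(L)$, so $u+\ell\mathcal M(u)\le(\theta^{4/5}+o(1))L$. Proposition C.1 and Lemma B.2(iii) give the claim. ∎

*Proof of Theorem 4.3(b).* Take $u=L/\log L$. Since $(\kappa_\nu-1)(2+1/\nu)=1/2$, Lemma B.1 gives

$$\mathcal M(u)\le C\sqrt u\,(b/u)^{2+1/\nu}(\log L)^C\le L^{1-2\eta+o(1)}.$$

Thus $u+\ell\mathcal M(u)=o(L)$. Apply Proposition C.1 and Lemma B.2(iii). ∎

## Appendix D. Expansion at Low Temperature

### D.1 The matching bound for the cell kernel

**Proposition D.1.** *Use the cell kernel with $b=\theta b_\star$, on a valid set of horizon at most $H$. W.h.p., all valid cells are occupied by time*

$$H^{1-\theta^{4/5}+o(1)}+o(1).$$

*Proof.* Apply Lemma B.3 to the valid cells. Let $t_z$ be the time at which $Q_z$ becomes occupied. Before that time, its uncertainty is at least $\psi(M_z)$. Once $Q_w$ is occupied, we have $\rho_t\ge c\exp(-(|z-w|+\sqrt d)^2/2h^2)$ on $Q_z$. Hence, w.h.p., for all valid $w$ and $z$,

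$$t_z\le t_w+CL^2\exp\Big(\frac{(|z-w|+\sqrt d)^2}{2h^2}-b\psi(M_z)\Big).\tag{11}$$

For each valid cell, fix a shortest path $z_0=0,z_1,\dots,z_n$ to it, with $n\le H$. Put $J=\lceil L^{3/4}\rceil$. For $0\le i\le n-J$, define

$$V_i=\max_{1\le j\le J}\Big(b\psi(M_{z_{i+j}})-\frac{(j+\sqrt d)^2}{2h^2}\Big).$$

Start at index $0$ and repeatedly jump to a maximizing index, until fewer than $J$ steps remain. Finish with single steps. Each single step costs at most $CL^2e^{-cb/\sqrt L}$, because $M_z\le CL$. Summing (11) gives

$$t_{z_n}\le CL^2\sum_{i=0}^{n-J}e^{-V_i}+o(1).\tag{12}$$

We now bound the lower tail of $V_i$. The event $V_i<u$ requires, for every $j\le J$,

$$M_{z_{i+j}}>\frac{\lambda b^2}{(u+(j+\sqrt d)^2/2h^2)^2}-\lambda.$$

These variables are independent, and $\Pr(M_z>y)\le e^{-\ell y}$ for every real $y$. Compare the resulting sum with (10). For fixed $\eta>0$, uniformly in $u\ge\eta L$,

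$$\log\Pr(V_i<u)\le-Ab^2u^{-3/2}+O(b^2u^{-2}+b^2J^{-3}+J)=-Ab^2u^{-3/2}+o(L).\tag{13}$$

There are $O(H^{d+1})$ pairs of a path and an index. If $\eta$ is small enough, (13) shows that w.h.p. $V_i\ge\eta L$ for all of them.

Set $\xi_i=e^{-V_i}\mathbf 1\{V_i\ge\eta L\}$, so that $0\le\xi_i\le H^{-\eta}$. Since $V_i\le b$, dividing $[\eta L,b]$ into unit intervals and using (13) gives

$$\mathbb E\xi_i\le e^{-\Gamma(b)+o(L)}=H^{-\theta^{4/5}+o(1)}.$$

Along one path, the $\xi_i$ with indices in a fixed residue class modulo $J$ are independent. By convexity, $\mathbb E\exp(H^\eta\xi_i)\le\exp(2H^\eta\,\mathbb E\xi_i)$. So, except with probability $e^{-L^2}$, the sum over a class is at most twice its mean plus $H^{-\eta}L^2$.

A union bound over classes and paths now gives, w.h.p. on every path,

$$\sum_ie^{-V_i}\le H^{1-\theta^{4/5}+o(1)}+JH^{-\eta}L^2.$$

Substitute this into (12). ∎

*Completion of the proof of Theorem 4.2.* If $\theta>1$, all valid cells are occupied by time $1$. By Lemma B.2(ii), the number of queries and the buffer size are then at most $|\Omega^\star|L^{O(1)}$. It follows that $p\ge c/|B|\ge\tau$ on $\Omega^\star$, which proves (a).

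If $\theta<1$, Proposition D.1 and Lemma B.2(iii) give the upper bound on $T_{\rm hit}$ in (b). ∎

### D.2 A block argument

Let $\Omega^\star=[0,H)^d$. Fix a small $\delta>0$ and put $r=\lceil\delta\sqrt L\rceil$. Partition $\Omega^\star$ into a grid of *blocks*, with integer side lengths between $r$ and $2r$. Apply Lemma B.3 to the blocks, and let $t(U)$ be the time at which block $U$ becomes occupied. In this subsection, constants depend on $\delta$ only where indicated.

It suffices to show that all blocks are occupied by time $1$. Indeed, Lemma B.2(i) then gives, for sufficiently small $\delta$,

$$p\ge\frac{H^{-C\delta^2}}{|\Omega^\star|L^{O(1)}}\ge\tau\qquad\text{on }\Omega^\star.$$

When all queries enter $\sigma$, Lemma B.2(ii) bounds their number by $|\Omega^\star|L^{O(1)}$.

**Lemma D.2.** *Use the cell or RBF kernel. W.h.p., for all adjacent blocks $U'$ and $U$,*

$$\min\{t(U),1\}\le t(U')+H^{C\delta^2+o(1)}e^{-bv_U},\qquad v_U=\big(1+CM_U/r^d+o(1)\big)^{-1/2}.\tag{14}$$

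*If only accepted queries enter $\sigma$, replace $M_U$ by zero. For the Matérn kernel, (14) holds with $v_U=c_\delta L^{-\nu/(4\nu+2)}$.*

*Proof.* Consider a time after $t(U')$ and before $\min\{t(U),1\}$. Let $U^\circ$ be the box concentric with $U$ and with half its side lengths.

Each cell contains at most $L^{O(1)}$ of the points used in (2). Those outside $U$ are at distance at least $r/4$ from $U^\circ$. They therefore contribute $o(1)$ to $\sum_ik(x,x_i)^2$, uniformly on $U^\circ$.

At most $M_U$ of the points lie in $U$, and none do in the accepted-only variant. Also $\int k(x,x_i)^2\,dx\le C$. By Markov's inequality, these points contribute at most $CM_U/r^d$ on at least half of $U^\circ$. On that subset, (5) gives $\sigma\ge v_U$.

For the Matérn kernel, use instead the test function $f=\chi((\cdot-x)/w)$ in (5). Here $\chi$ is smooth and supported in $[-1,1]$, with $\chi(0)=1$, and $w=L^{-1/(4\nu+2)}$. Sobolev scaling gives $\|f\|_k^2\le Cw^{-2\nu}$. Points outside $U$ contribute nothing. For at least half of the points $x\in U^\circ$,

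$$\sum_if(x_i)^2\le CM_Uw/r\le C_\delta w\sqrt L.$$

Both $w^{-2\nu}$ and $w\sqrt L$ equal $L^{\nu/(2\nu+1)}$. This gives the stated value of $v_U$.

Finally, a buffer point in $U'$ ensures $\rho_t\ge H^{-C\delta^2}$ on $U$. The query rate in $U$ is thus at least $H^{-C\delta^2}e^{bv_U}$. By Lemma B.3, its integral up to $t(U)$ is at most $2L^2$. This proves (14). ∎

*Proof of Theorem 4.3(a).* Here $d=1$ and $M_U/r\le C_\delta\sqrt L$. For both kernels, $v_U\ge c_\delta L^{1-\kappa_\nu}$. If $b/L^{\kappa_\nu}$ exceeds a sufficiently large constant, each step in (14) takes at most $H^{-2}$. There are at most $H$ blocks, so all are occupied by time $1$. ∎

*Proof of Theorem 4.4.* The case $\theta<1$ follows from Proposition 4.1. Let $\theta>1$.

Call a block *good* if $M_U\le\delta r^d$. In the accepted-only variant, call every block good. By (14), a step into a good block takes at most

$$H^{-\theta+C\delta+o(1)}\le H^{-1-\eta},\tag{15}$$

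for some $\eta>0$, provided $\delta$ is small.

All blocks are good in cases 2 and 3. They are also all good w.h.p. when $d\ge3$, since then $r^d/L\to\infty$. In these cases, all blocks are occupied by time $o(1)$.

Now let $d=2$. Blocks are bad independently, with probability at most $H^{-\ell\delta^3}$. Even for a bad block, $M_U\le CL$ gives $v_U\ge c\delta$. A step into any block therefore takes at most $H^{C\delta^2-c\delta+o(1)}=o(1)$ for small $\delta$.

Fix an integer $W>4/(\ell\delta^3)$. Group the blocks into a grid of rectangles with between $W$ and $2W$ blocks on each side. The union of two adjacent rectangles contains at least $W$ disjoint straight lines of blocks that cross both. The probability that each of these lines contains a bad block is at most

$$(4WH^{-\ell\delta^3})^W=O(H^{-4}).$$

So w.h.p. every adjacent pair has a good crossing line. Every rectangle is then crossed both horizontally and vertically, and any horizontal crossing meets any vertical one.

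Consequently, every block can be reached from the initial block by $O(H)$ steps into good blocks and $O(W)$ other steps. The total time is again $o(1)$.

It remains to count the queries in case 3. By (15), all blocks are occupied by time $H^{1-\theta+C\delta+o(1)}$. At that time the buffer has at most $HL^{O(1)}$ points. By the law of large numbers for the labels, the number of queries inside $[0,H)$ obeys the same bound w.h.p.

Queries outside $[0,H)$ have rate at most $Ce^b\max_zN_t(z)=H^\theta L^{O(1)}$. By (7), their number is at most $H^{1+C\delta+o(1)}$. For small $\delta$, the total is at most $H^{1+\epsilon}$. ∎

## Appendix E. The Logarithmic Reward

*Proof of Theorem 4.5.* Here $b$ is fixed, and we use the intensity $\rho_t\sigma_t^b$. Lemma B.3 still applies.

Consider an unoccupied valid cell adjacent to an occupied cell. It has received at most $CL$ queries, so its query rate is at least $cL^{-b/2}$. It is therefore occupied within time $L^{O(1)}$. All valid cells are occupied by a time $t_1=HL^{O(1)}$.

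Let $n_t(z)$ be the number of queries in $Q_z$, and put $X_t(z)=\int_0^t\int_{Q_z}\rho_s$. The process $n_t(z)$ has intensity $(1+n_t(z)/\lambda)^{-b/2}\,dX_t(z)$. By the time-change theorem for counting processes, there are independent unit exponential variables $E_0,E_1,\dots$ such that

$$X_t(z)\ge\sum_{i<n_t(z)}E_i\,(1+i/\lambda)^{b/2}.$$

Except with probability $Ce^{-cL^2}$, we have $\sum_{n/2\le i<n}E_i\ge n/4$ for all $n\ge L^2$. Thus, w.h.p., every cell within distance $L^2$ of $\Omega^\star$ satisfies

$$n_t(z)\le L^2+CX_t(z)^{2/(b+2)}\qquad\text{for all }t.$$

Let $\bar n_t$ be one plus the largest of these query counts. Since $X_t(z)\le Ct\bar n_t$, we obtain

$$\bar n_t\le1+L^2+C(t\bar n_t)^{2/(b+2)},\qquad\text{and hence}\qquad\bar n_t\le C(L^2+t^{2/b}).$$

As in Lemma B.2(ii), w.h.p. no query falls farther than $L^2$ from $\Omega^\star$ by time $t_1$. The number of queries and the buffer size at that time are therefore at most $|\Omega^\star|H^{2\beta}L^{O(1)}$.

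Every valid cell is occupied and $2\beta<\epsilon$. Hence $p\ge c/|B|\ge\tau$ throughout $\Omega^\star$. ∎
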